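# When Is a Locally Barron Function Globally Barron?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Barron space $\mathcal W^1$ and the tree-like spaces $\mathcal W^L$ measure the cost of representing a function by a ReLU network with $L$ hidden layers. Domain decomposition methods exploit the fact that this cost can be much smaller on subdomains than on the whole domain. Whether finite cost on overlapping subdomains forces finite cost on their union was unknown, apart from a non-convex counterexample for $L=1$. We settle this locality problem at every depth.

For $L=1$ and $d\ge2$, locality fails on every open set, convex or not. Local Barron functions can always be glued if and only if each hyperplane section of the domain lies in a single subdomain. Gluing to accuracy $\varepsilon$ costs at most a factor of order $\log(1/\varepsilon)$, and this order is attained. For every $L\ge2$, locality holds on all compact sets. Moreover, $\mathcal W^L$ is then a Banach algebra, so products need no additional layer. As a by-product, we construct convex bodies that are locally zonoids but are not generalized zonoids.

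## 1 Introduction

Barron and tree-like norms control the approximation and generalization errors of wide neural networks [2]. Hu, Jagtap, Karniadakis and Kawaguchi [1] used such norms to compare physics-informed neural networks (PINNs) with extended PINNs (XPINNs) [6], which assign a separate network to each subdomain. Their key observation is that restriction can lower the Barron norm, because each subdomain sees only some components of the target function. In their examples the gain is a constant factor.

How large this gain can be is tied to a structural problem. Hölder and Sobolev regularity can be checked locally, and local solutions of a PDE can be assembled with a partition of unity. E and Wojtowytsch [3, 4] found a function on a U-shaped domain that is locally Barron but not Barron. They expected a similar failure in more general function classes [4, §3.3], and stated that a product of two functions in $\mathcal W^L$ generally lies only in $\mathcal W^{L+1}$ [4, §1.2]. The lack of partitions of unity remains an obstacle in regularity theory [5, §2.2]. However, the U-shaped example uses a straight kink that leaves the domain and re-enters it. It therefore leaves open all convex domains and all depths $L\ge2$.

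We resolve both cases. For one hidden layer, we superpose oscillations over infinitely many scales. On each subdomain, our function has a cheap representation modulo components that the subdomain cannot see, much like the examples in [1], but no single representation serves all subdomains. The function is $C^1$, so arguments based on kinks cannot detect it. This construction leads to an exact gluing criterion and to the sharp cost of approximate gluing. For two or more hidden layers the answer is the opposite, because a cutoff can be absorbed into the last hidden layer.

Section 2 defines the spaces and decompositions. Section 3 states the results, Section 4 gives analytical examples, and Section 5 concludes. The appendices contain all proofs and a discussion of related work.

## 2 Preliminaries

We write $\sigma(z)=\max(z,0)$ and $I^d=[-1,1]^d$. Smooth means $C^\infty$.

### 2.1 Tree-Like Function Spaces

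We use the ReLU spaces of [2]. The spaces in [1] are their analogues for smooth activations.

**Definition 2.1** (Tree-Like Space). Let $K\subset\mathbb R^d$ be compact. Let $\mathbb B_0(K)$ consist of the functions $w\cdot x+b$ on $K$ with $\|w\|_1+|b|\le1$. For $L\ge1$, let $\mathbb B_L(K)$ be the closed convex hull in $C(K)$ of
$$\{\pm\sigma(g):g\in\mathbb B_{L-1}(K)\}.$$
The space $\mathcal W^L(K)$ is the Banach space with unit ball $\mathbb B_L(K)$. Functions in $\mathcal W^1(K)$ are called *Barron on $K$*.

When $K$ is clear, we write $\|\cdot\|_{(L)}$ for the norm. The following facts follow from the definition by induction and the Arzelà–Ascoli theorem; see [2].

- **(F1)** We have $\|1\|_{(L)}\le1$. For $L\ge1$, also $\|\sigma(g)\|_{(L)}\le\|g\|_{(L-1)}$ and $\|f\|_{(L+1)}\le\|f\|_{(L)}$.
- **(F2)** The ball $\mathbb B_L(K)$ is compact in $C(K)$. Its elements are $1$-Lipschitz, and they are bounded by $1$ if $K\subset I^d$. In particular, the triangle inequality extends to uniformly convergent series and to $C(K)$-valued integrals.
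- **(F3)** If $K'\subset K$ is compact, restriction maps $\mathbb B_L(K)$ onto $\mathbb B_L(K')$.
- **(F4)** The ball $\mathbb B_1(K)$ consists of the integrals $\int_{\mathbb B_0}\sigma(\ell)\,d\mu(\ell)$ with $\|\mu\|\le1$. Thus the Barron functions are the functions $\int_{S^d}\sigma(v\cdot(x,1))\,d\mu(v)$ with $\mu$ a finite signed measure. An affine change of coordinates gives an equivalent Barron norm.

### 2.2 Domain Decomposition

**Definition 2.2** (Decomposition and Gates). A *decomposition* of $K$ is a finite family of compact sets $K_j$ with union $K$. It is *overlapping* if their interiors relative to $K$ cover $K$. *Gates* are functions $\chi_j$ with $\sum_j\chi_j=1$ on $K$ and $\chi_j=0$ on $K\setminus K_j$.

Every overlapping decomposition has gates in $C_c^\infty(\mathbb R^d)$.

**Definition 2.3** (Barron Inside an Open Set). A function is *Barron inside* an open set $U$ if it is Barron on every compact subset of $U$.

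## 3 Theory

We treat deep networks first and then turn to one hidden layer.

### 3.1 Products and Gluing for Deep Networks (Theorems 3.1 and 3.2)

**Theorem 3.1** (Products). Let $L\ge2$ and let $K\subset I^d$ be compact.

(a) If $\chi\in\mathcal W^{L-1}(K)$ and $f\in\mathcal W^L(K)$, then
$$\|\chi f\|_{(L)}\le12\,\|\chi\|_{(L-1)}\|f\|_{(L)}.$$

(b) If $f_1,f_2\in\mathcal W^L(K)$, then
$$\|f_1f_2\|_{(L)}\le C_d\,\|f_1\|_{(L)}\|f_2\|_{(L)},$$
where $C_d$ depends only on $d$. Thus $\mathcal W^L(K)$ is a Banach algebra after rescaling its norm.

Both statements fail for $L=1$ on $I^d$ with $d\ge2$. For example, $x_2\sigma(x_1)$ is not Barron, because the strength of its kink varies along the hyperplane $x_1=0$ [3].

**Theorem 3.2** (Locality of Deep Spaces). Let $L\ge2$, and let $(K_j)$ be a decomposition of $K\subset I^d$ with gates $\chi_j\in\mathcal W^{L-1}(K)$. If $f|_{K_j}\in\mathcal W^L(K_j)$ for all $j$, then
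$$\|f\|_{\mathcal W^L(K)}\le12\sum_j\|\chi_j\|_{\mathcal W^{L-1}(K)}\,\|f\|_{\mathcal W^L(K_j)}.$$
In particular, a function that belongs to $\mathcal W^L$ on a relative neighborhood of each point of $K$ belongs to $\mathcal W^L(K)$.

No convexity or boundary regularity is assumed. The constant $12$ is independent of dimension and depth.

### 3.2 A Gluing Criterion for Shallow Networks (Theorem 3.3)

**Theorem 3.3** (Hyperplane Criterion). Let $d\ge2$ and $\Omega=U_1\cup\dots\cup U_J$, where the $U_j\subset\mathbb R^d$ are open. The following are equivalent.

(i) Every function that is Barron inside each $U_j$ is Barron inside $\Omega$.

(ii) For every affine hyperplane $H$ there is a $j$ with $H\cap\Omega\subset U_j$.

If (ii) fails, then (i) has a counterexample in $C_c^1(\Omega)$ that is smooth except at one point.

Any two points lie on a hyperplane. Hence every nonempty open set, including a ball or a cube, carries a locally Barron function that is not Barron.

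### 3.3 The Cost of Approximate Gluing (Theorem 3.4)

**Theorem 3.4** (Sharp Logarithmic Cost). Let $d\ge2$, and let $(K_j)$ be an overlapping decomposition of $K\subset I^d$.

(a) Suppose $M=\sum_j\|f\|_{\mathcal W^1(K_j)}<\infty$. For every $\varepsilon\in(0,1/2)$ there is an $F$ with
$$\|F-f\|_{C(K)}\le\varepsilon M,\qquad \|F\|_{\mathcal W^1(K)}\le CM\log(1/\varepsilon).$$
The constant $C$ depends only on the decomposition.

(b) Suppose that two interior points of $K$ lie in no common $K_j$. Then there are $c>0$ and a function $f$, Barron on each $K_j$, such that for all sufficiently small $\varepsilon$,
$$\|F-f\|_{L^1(K)}\le\varepsilon\quad\Longrightarrow\quad\|F\|_{\mathcal W^1(K)}\ge c\log(1/\varepsilon).$$

A single function therefore attains the logarithm at all small accuracies and in all $L^p$ norms.

This function also has a geometric use. An origin-symmetric convex body is a *generalized zonoid* if its support function is $\int|v\cdot X|\,d\mu(v)$ for a finite signed measure $\mu$ on the sphere. It is a *zonoid* if one can take $\mu\ge0$. Weil [17] constructed bodies that are locally zonoids but are not zonoids. We obtain a stronger failure.

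**Corollary 3.5** (Local Zonoids). In every dimension $n\ge3$ there is an origin-symmetric convex body that is not a generalized zonoid, although near each point of $S^{n-1}$ its support function agrees with that of a zonoid.

### 3.4 Comparing XPINN and PINN Complexities

The comparison in [1] weighs the norm of the target on the whole domain against its norms on the subdomains. For ReLU networks and a fixed overlapping decomposition, the results above bound this gain. With at least two hidden layers, the gain is at most a constant determined by the gates. With one hidden layer it can be infinite, but at accuracy $\varepsilon$ it is at most of order $\log(1/\varepsilon)$.

## 4 Analytical Examples

### 4.1 Case where Only Deep Networks Glue

Let $d\ge2$ and $0<\delta<1$. Split $I^d$ into $K_1=\{x_1\le\delta\}$ and $K_2=\{x_1\ge-\delta\}$. The gates
$$\chi_2(x)=\frac{\sigma(x_1+\delta)-\sigma(x_1-\delta)}{2\delta},\qquad\chi_1(x)=\chi_2(-x)$$
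have Barron norm at most $2/\delta$. For $L\ge2$, Theorem 3.2 gives
$$\|f\|_{\mathcal W^L(I^d)}\le\frac{24}{\delta}\Big(\|f\|_{\mathcal W^L(K_1)}+\|f\|_{\mathcal W^L(K_2)}\Big).$$
For $L=1$, Theorem 3.4 gives a function for which the right side is finite and the left side is infinite, however wide the overlap.

### 4.2 Case where Shallow Networks Glue

Choose $d+1$ affinely independent points of $\Omega$, and closed balls $D_j$ around them so small that no hyperplane meets all the balls. The sets $U_j=\Omega\setminus D_j$ satisfy the hyperplane criterion. No cover by at most $d$ proper open subsets does, since any $d$ points lie on a hyperplane.

The criterion cannot be checked on pairs of points. Take three disjoint discs $D_j$ with collinear centers in a planar domain. Every pair of points lies in a common $U_j$, but gluing fails.

### 4.3 Illustration of the Role of the Gates

Let $K=I^d\cap\{|x_1|\ge\delta\}$, decomposed into its two components, and let $f=\mathbf 1_{\{x_1>0\}}$. The local norms are $0$ and $1$. The global norm is at least $1/(2\delta)$ by (F2). With the gates of Section 4.1, Theorem 3.2 gives the upper bound $24/\delta$. Its dependence on the gates is therefore of the right order.

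## 5 Conclusion

For $d\ge2$, membership in $\mathcal W^L$ is a local property exactly when $L\ge2$, and at the same depths $\mathcal W^L(I^d)$ is an algebra. For one hidden layer, gluing is governed by hyperplane sections, and its failure costs a logarithm in the worst case.

Three questions are not answered here. The positive results do not cover decompositions without overlap. We do not know whether $C_d$ in Theorem 3.1(b) can be made independent of $d$. For covers such as the collinear example in Section 4.2, we do not know whether the logarithm is attained.

## Appendix A. Preliminary: Harmonic Analysis

Fix an even function $\beta\in C_c^\infty((-2,2))$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. The first lemma is a standard consequence of Radon inversion; compare [7].

**Lemma A.1.** Let $\Psi\in C^\infty(\mathbb R^k)$ be supported in $\{|Y|\le R\}$, and let $L\ge1$. Then
$$\|\Psi(G_1,\dots,G_k)\|_{(L)}\le C_{k,R}\|\Psi\|_{C^{k+2}}\Big(1+\sum_i\|G_i\|_{(L-1)}\Big).\tag{1}$$
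In particular, if $F$ is smooth on a neighborhood $V$ of $K$, then
$$\|F\|_{\mathcal W^1(K)}\le C_{K,V}\|F\|_{C^{d+2}(V)}.\tag{2}$$

*Proof.* Let $\mathcal R\Psi(w,r)$ be the integral of $\Psi$ over $\{w\cdot Y=r\}$. For odd $k$, the inversion formula [8, Ch. I] reads
$$\Psi(Y)=c_k\int_{S^{k-1}}(\partial_r^{k-1}\mathcal R\Psi)(w,w\cdot Y)\,dw.$$
Each profile is supported in $[-R,R]$. Hence, for all $Y\in\mathbb R^k$,
$$\Psi(Y)=c_k\int_{S^{k-1}}\int_{-R}^R\sigma(w\cdot Y-r)\,\partial_r^{k+1}\mathcal R\Psi(w,r)\,dr\,dw.$$
Now (1) follows from (F1) and (F2). For even $k$, apply this to $\Psi(Y)\beta(Y_{k+1})$ and set $Y_{k+1}=0$. For (2), multiply $F$ by a cutoff and take $G_i=x_i$. ∎

For a finite signed measure $\nu$ on $S^d$, put $S\nu(X)=\int\sigma(v\cdot X)\,d\nu(v)$ for $X\in\mathbb R^{d+1}$.

**Lemma A.2.** Let $\omega\in C^\infty(S^d)$ be even. If $S\nu$ vanishes near $X_0$, then $S(\omega\nu)$ is smooth near $X_0$.

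*Proof.* The function $\mathfrak m(\zeta)=\omega(\zeta/|\zeta|)(1-\beta(|\zeta|))$ is a smooth symbol of order zero. Its inverse Fourier transform $\mathfrak k$ is smooth away from the origin and rapidly decreasing with all derivatives [9, Ch. VI, §4]. So $\mathfrak k$ is the sum of a Schwartz function and a distribution supported in an arbitrarily small ball. Therefore $\mathfrak k*S\nu$ is smooth near $X_0$.

On a ridge function with direction $v$, convolution with $\mathfrak k$ acts by the one-dimensional multiplier $\mathfrak m(\lambda v)=\omega(v)(1-\beta(\lambda))$. Let $\check\beta$ be the inverse Fourier transform of $\beta$. Integrating in $v$, we get the identity of tempered distributions
$$\mathfrak k*S\nu=S(\omega\nu)-\int(\sigma*\check\beta)(v\cdot X)\,\omega(v)\,d\nu(v).$$
The last integral is smooth. ∎

## Appendix B. Proofs of the Product Estimates

By (F3), we may take $K=I^d$. By bilinearity and (F2), it suffices to estimate $\sigma(h)\sigma(g)$ with $g$ and $h$ in the appropriate unit balls.

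### B.1 Proof of Theorem 3.1(a)

Let $g\in\mathbb B_{L-1}$, $h\in\mathbb B_{L-2}$ and $\chi=\sigma(h)$. Since $g\le1$ and $0\le\chi\le1$,
$$\chi\,\sigma(g)=\int_0^2\sigma\big(g-\sigma(s-\chi)\big)\,ds-\int_0^1\sigma(g-r)\,dr.\tag{3}$$
Indeed, in the first integral the range $s\le\chi$ contributes $\chi\sigma(g)$. The remaining range contributes $\int_0^{2-\chi}\sigma(g-r)\,dr$, whose integrand vanishes for $r\ge1$.

For $s\ge0$ we have $\sigma(s-\sigma(h))=s-\sigma(h)+\sigma(h-s)$. This function has $\mathcal W^{L-1}$ norm at most $2+2s$. Consequently,
$$\|\chi\sigma(g)\|_{(L)}\le\int_0^2(3+2s)\,ds+\int_0^1(1+r)\,dr<12.\qquad∎$$

### B.2 Proof of Theorem 3.1(b)

In this subsection, constants depend only on $d$. Put
$$\vartheta(z)=\sigma(z)\beta(z),\qquad\tau(z)=\sigma(z)\big(\beta(z)-\beta(2z)\big),$$
and let $\vartheta_n(z)=2^{-n}\vartheta(2^nz)$ and $\tau_n(z)=2^{-n}\tau(2^nz)$. The function $\tau$ is smooth and supported in $[1/2,2]$. Moreover,
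$$\tau_n=\vartheta_n-\vartheta_{n+1},\qquad|\vartheta_n|\le2^{1-n},\qquad\vartheta_0=\sigma\ \text{ on }[-1,1].\tag{4}$$
Let $\epsilon_n=2^{-n/(d+2)}$. We first prove a version of (3) at scale $2^{-n}$.

**Lemma B.1.** Let $g\in\mathbb B_{L-1}$. Let $\chi\in C^\infty(\mathbb R^d)$ satisfy $|\partial^\alpha\chi|\le\epsilon_n^{-|\alpha|}$ for $0\le|\alpha|\le d+2$. Then $\|\chi\,\vartheta_n(g)\|_{(L)}\le C$.

*Proof.* Fix a smooth $\varrho$ with $\varrho(r)=0$ for $r\le0$ and $\varrho(r)=r$ for $r\ge1$. Let $\Theta(z)=\int_{-\infty}^z\vartheta$. For $|c|\le1$, splitting the first integral below at $s=c$ and $s=c+1$ gives
$$c\,\vartheta(z)=\int_{-1}^2\vartheta\big(z-\varrho(s-c)\big)ds-\int_0^1\vartheta\big(z-\varrho(r)\big)dr-\vartheta(z)-\Theta(z-1)+\Theta(z-2+c).$$

Substitute $c=\chi(x)$ and $z=2^ng(x)$. The functions $\chi$ and $\varrho(s-\chi)$ have $C^{d+2}$ norm at most $C\epsilon_n^{-(d+2)}=C2^n$. Since $L-1\ge1$, (2) shows that every argument of $\vartheta$ or $\Theta$ on the right has $\mathcal W^{L-1}$ norm at most $C2^n$.

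Both $\vartheta$ and $\Theta$ have the form $\int\sigma(\cdot-r)\,d\mu(r)$, where $\mu$ is the second derivative, a finite measure with compact support. So the right side has $\mathcal W^L$ norm at most $C2^n$. Divide by $2^n$. ∎

**Lemma B.2.** Let $g,h\in\mathbb B_{L-1}$, $m\ge0$ and $m'\in\{m,m+1\}$. Then
$$\|\tau(2^mh)\,\vartheta_{m'}(g)\|_{(L)}\le C(m+1).$$

*Proof.* Put $\chi=\tau(2^mh)$ and $N=(d+2)m+1$. For $n\ge m$, (1) gives
$$\|\chi\tau_n(g)\|_{(L)}\le C2^{-n}(1+2^m+2^n)\le C.$$
Summing over $m'\le n<N$, we see that it remains to prove $\|\chi\vartheta_N(g)\|_{(L)}\le C$.

Extend $h$ to a $1$-Lipschitz function on $\mathbb R^d$ bounded by $1$. Let $h_n$ be its mollification at scale $\epsilon_n$. Then
$$|h_n-h|\le\epsilon_n,\qquad|\partial^\alpha h_n|\le C\epsilon_n^{1-|\alpha|}\quad(1\le|\alpha|\le d+2).$$
For $n\ge N$, put $\chi_n=\tau(2^mh_n)$ and $t_n=2^m\epsilon_n$. Then $t_n\le1$ and $\sum_{n\ge N}t_n\le C$. Summation by parts gives the uniformly convergent expansion
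$$\chi\vartheta_N(g)=\chi_N\vartheta_N(g)+\sum_{n>N}(\chi_n-\chi_{n-1})\vartheta_n(g)+\sum_{n\ge N}(\chi-\chi_n)\tau_n(g).\tag{5}$$

By the chain rule, $|\partial^\alpha\chi_n|\le Ct_n\epsilon_n^{-|\alpha|}$ for $1\le|\alpha|\le d+2$. Also $|\chi_N|\le C$ and $|\chi_n-\chi_{n-1}|\le Ct_n$. Lemma B.1 therefore bounds the first term of (5) by $C$, and the $n$-th term of the first sum by $Ct_n$.

For the second sum, let $Z_n=(h_n-h)/\epsilon_n$. Then $|Z_n|\le1$, and (2) gives $\|Z_n\|_{(L-1)}\le C\epsilon_n^{-(d+2)}=C2^n$. We can write
$$\chi-\chi_n=t_n\Psi_{t_n}(2^mh,Z_n),\qquad\Psi_t(Y,Z)=-Z\beta(Z)\int_0^1\tau'(Y+rtZ)\,dr.$$
For $0\le t\le1$, the functions $\Psi_t$ have a common compact support and uniformly bounded derivatives. Applying (1) to $\Psi_{t_n}(Y,Z)\tau(z)$, we obtain
$$\|(\chi-\chi_n)\tau_n(g)\|_{(L)}\le Ct_n2^{-n}(1+2^m+C2^n)\le Ct_n.$$
Summing in $n$ proves the lemma. ∎

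Finally, let $g,h\in\mathbb B_{L-1}$. By (4), $\sigma(h)\sigma(g)=\sum_{m,n\ge0}\tau_m(h)\tau_n(g)$. Separating $n\ge m$ from $n<m$ gives
$$\sigma(h)\sigma(g)=\sum_{m\ge0}\tau_m(h)\vartheta_m(g)+\sum_{n\ge0}\tau_n(g)\vartheta_{n+1}(h).$$
By Lemma B.2, the $\mathcal W^L$ norm is at most $C\sum_m2^{-m}(m+1)<\infty$. This proves Theorem 3.1(b). ∎

## Appendix C. Constructions for Shallow Networks

Let $p_1,\dots,p_m$, with $m\ge2$, be distinct points of a hyperplane. After a rigid motion, write $x=(s,y)\in\mathbb R^{d-1}\times\mathbb R$ and $p_i=(s_i,0)$. Let $S_0=\max_i|s_i|$. Fix $\delta\in(0,1)$ such that the boxes
$$Q_i=\{|s-s_i|\le3\delta,\ |y|\le3\delta\}$$
are disjoint.

We parametrize the neurons $\sigma(y-a\cdot s-b)$ by $\theta=(a,b)\in\mathbb R^d$. Fix a smooth $\psi\ge0$ with $\int\psi^2=1$. We take its support inside the unit ball and so small that $|a\cdot s+b|\le\delta$ whenever $\theta\in\operatorname{supp}\psi$ and $|s|\le S_0+3$. Constants may depend on these choices.

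### C.1 Wave Packets

Define
$$\Gamma_i=\{\eta(s_*,1):|\eta|\ge1,\ |s_*-s_i|\le\delta\},\qquad u_\xi(s,y)=\int\sigma(y-a\cdot s-b)\,\psi(\theta)e^{\mathrm i\xi\cdot\theta}\,d\theta.$$
The next lemma says that an oscillation of the weights with frequency in $\Gamma_i$ is visible only in $Q_i$, and can be measured there.

**Lemma C.1.** Let $\xi=\eta(s_*,1)\in\Gamma_i$.

(a) For $|x|\le R$ we have $|u_\xi(x)|\le C_R/|\xi|$. If also $x\notin Q_i$, then $|\partial^\alpha u_\xi(x)|\le C_{\alpha,R}/|\xi|$ for all $\alpha$.

(b) There is a smooth $\varphi_\xi$ supported in $Q_i$, with $\|\varphi_\xi\|_\infty\le C|\xi|^{d+1}$, that integrates to zero against every continuous function of $s$ alone and satisfies
$$\Big|\int\varphi_\xi\,\sigma\big(c(y-a\cdot s-b)\big)\,dx-|c|\,\psi(\theta)e^{\mathrm i\xi\cdot\theta}\Big|\le\frac{C|c|}{|\xi|}$$
for all $c\in\mathbb R$ and $\theta\in\mathbb R^d$.

*Proof.* Note that $|\eta|$ is comparable to $|\xi|$.

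(a) The first bound follows from one integration by parts in $b$. For the second, write $u_\xi(s,y)=\int\sigma(y-y')G(s,y')\,dy'$, where
$$G(s,y')=e^{\mathrm i\eta y'}\int\psi(a,y'-a\cdot s)\,e^{\mathrm i\eta a\cdot(s_*-s)}\,da.$$
For bounded $s$, this function has bounded support in $y'$. If $|s-s_*|>\delta$, repeated integration by parts in $a$ shows that every derivative of $G$ is $O(1/|\xi|)$. The same then holds for $u_\xi$.

If $|s-s_*|\le\delta$ and $x\notin Q_i$, then $|y|>3\delta$. Near such a point, $u_\xi$ is either zero or the affine function $\int(y-a\cdot s-b)\psi e^{\mathrm i\xi\cdot\theta}d\theta$, whose coefficients are $O(1/|\xi|)$.

(b) Let $e(\theta)=\psi(\theta)e^{\mathrm i\xi\cdot\theta}$, so that $\hat e(\zeta)=\hat\psi(\zeta-\xi)$. Put
$$\Phi(s,y)=(2\pi)^{-d}\int_{\mathbb R}|\lambda|^{d-1}\,\hat e(\lambda s,\lambda)\,e^{\mathrm i\lambda y}\,d\lambda.$$
Fourier inversion in the coordinates $\zeta=\lambda(s,1)$ gives
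$$\int\Phi(s,a\cdot s+b)\,ds=e(\theta).$$

Choose a smooth $\kappa$ supported in $Q_i$, with $0\le\kappa\le1$ and $\kappa=1$ where $|s-s_i|\le2\delta$ and $|y|\le2\delta$. Set $\varphi_\xi=\partial_y^2(\kappa\Phi)$. It annihilates functions of $s$. The uniform bound follows from $|\hat e(\lambda s,\lambda)|\le C(1+|\lambda-\eta|)^{-d-3}$.

After two integrations by parts in $y$, the integral in (b) equals $|c|\int(\kappa\Phi)(s,a\cdot s+b)\,ds$. So it suffices to show that
$$\int\sup_y|(1-\kappa)\Phi|\,ds\le C/|\xi|.\tag{6}$$

Define $\Phi^0$ in the same way as $\Phi$, with $|\lambda|$ replaced by $\lambda\operatorname{sgn}\eta$. The function $\lambda\mapsto\hat e(\lambda s,\lambda)$ is the Fourier transform of $G(s,\cdot)$. Hence $\Phi^0$ is a constant multiple of $\partial_y^{d-1}G$, and it vanishes when $|s-s_*|<\delta$ and $|y|>\delta$. For $|s-s_*|<\delta$ we thus have $(1-\kappa)\Phi=(1-\kappa)(\Phi-\Phi^0)$, which involves only frequencies with $\lambda\eta<0$.

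The left side of (6) is therefore at most $C\int|\hat\psi(\zeta-\xi)|\,d\zeta$, taken over the complement of the cone
$$\{\lambda(s,1):\lambda\eta>0,\ |s-s_*|<\delta\}.$$
This complement is at distance at least $|\xi|/C$ from $\xi$. The rapid decay of $\hat\psi$ proves (6). ∎

### C.2 Transference from the Torus

Let $\mathbb E$ denote the mean on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Let $\iota(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. For $k\in\mathbb Z^n\setminus\{0\}$, let $j(k)$ be the largest index with $k_j\ne0$. A function on $\mathbb T^n$ has *type $i$* if it has mean zero and $\iota(j(k))=i$ for every $k$ in its spectrum.

For $\Lambda\ge2$ and a continuous function $A$ on $\mathbb T^n$, let $A^\Lambda(\theta)$ be its value at $t_j=\Lambda^j(a\cdot s_{\iota(j)}+b)$. Put
$$u[A](s,y)=\int\sigma(y-a\cdot s-b)\,\psi(\theta)A^\Lambda(\theta)\,d\theta.$$
This function is smooth when $A$ is a trigonometric polynomial. Its Barron norm on any compact set is at most $C\int\psi|A^\Lambda|$, with $C$ depending only on $d$.

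The frequency $k$ becomes $\xi_k=\sum_lk_l\Lambda^l(s_{\iota(l)},1)$. Fix an integer $D\ge1$, and suppose $0<\|k\|_\infty\le2D$. With $j=j(k)$, we have $\sum_{l<j}|k_l|\Lambda^l\le4D\Lambda^{j-1}$. So, for $\Lambda$ above a threshold independent of $n$,
$$\xi_k\in\Gamma_{\iota(j)},\qquad\Lambda^j/2\le|\xi_k|\le C\Lambda^j.\tag{7}$$
At most $(4D+1)^j$ such $k$ have $j(k)=j$. Hence
$$\sum_{0<\|k\|_\infty\le2D}|\xi_k|^{-1}\le C/\Lambda.\tag{8}$$

**Lemma C.2.** Let $A,B$ be real trigonometric polynomials on $\mathbb T^n$ of degree at most $D$ in each variable. For large $\Lambda$ the following hold. The threshold and the constants do not depend on $n,A,B$, and the constants do not depend on $\Lambda$.

(a) If $A$ has type $i$, then $|\partial^\alpha u[A](x)|\le C_{\alpha,R}\max_k|\hat A(k)|/\Lambda$ for $|x|\le R$ and $x\notin Q_i$.

(b) We have $\big|\int\psi A^\Lambda-\mathbb EA\int\psi\big|\le C\,\mathbb E|A|/\Lambda$.

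(c) Suppose $|B|\le1$ and $\mathbb EB=0$. Put $\varphi_B=\operatorname{Re}\sum_k\hat B(k)\varphi_{\xi_k}$ and $C_0=1+\|\psi\|_\infty$. For every compact $K\supset\bigcup_iQ_i$,
$$\Big|\int\varphi_BF\Big|\le C_0\|F\|_{\mathcal W^1(K)},\tag{9}$$
$$\Big|\int\varphi_B\,u[A]-\mathbb E(AB)\Big|\le\frac C\Lambda\Big(\mathbb E|A|+\int\psi|A^\Lambda|\Big).\tag{10}$$

*Proof.* Part (a) follows from Lemma C.1(a), (7) and (8). Part (b) follows from (8), the bound $|\hat A(k)|\le\mathbb E|A|$ and the decay of $\hat\psi$.

For (c), Lemma C.1(b) and (8) give, uniformly in $\theta$,
$$\int\varphi_B\,\sigma\big(c(y-a\cdot s-b)\big)\,dx=|c|\big(\psi(\theta)B^\Lambda(\theta)+O(1/\Lambda)\big).$$
Neurons that do not depend on $y$ give zero. This proves (9) for the generators of $\mathbb B_1(K)$, and hence in general.

Next take $c=1$ and integrate against $\psi A^\Lambda$. The main term is $\int\psi^2(AB)^\Lambda$. The argument for (b), applied to $\psi^2$ and $AB$, shows that it equals $\mathbb E(AB)+O(\mathbb E|A|/\Lambda)$. This proves (10). ∎

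By (b) and uniform approximation by trigonometric polynomials, every fixed continuous function $A$ on $\mathbb T^n$ satisfies
$$\lim_{\Lambda\to\infty}\int\psi|A^\Lambda|=\mathbb E|A|\int\psi.\tag{11}$$

### C.3 Almost Equal Functions of Different Types

The next lemma is a form of Ornstein's non-inequality [11]. The convexity argument in its proof is due to Kirchheim and Kristensen [12].

**Lemma C.3.** For every $\gamma>0$ there are $n$ and real trigonometric polynomials $A_1,\dots,A_m,B$ on $\mathbb T^n$ such that $A_i$ has type $i$ and
$$\mathbb E|A_1-A_i|\le\gamma,\qquad|B|\le1,\qquad\mathbb EB=0,\qquad\mathbb E(A_1B)\ge1/\gamma.$$

*Proof.* Let $r_j=\operatorname{sgn}\cos t_j$. These are independent symmetric signs. Consider all finite sums
$$M=\sum_jh_j(r_1,\dots,r_{j-1})\,r_j\,\mathbf e_{\iota(j)}\in\mathbb R^m$$
with real functions $h_j$, where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The coordinate $M_i$ has type $i$. We claim that no $\lambda>0$ satisfies $\mathbb E|M_1|\le\lambda\sum_i\mathbb E|M_i-M_1|$ for all such $M$.

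Suppose that one does, and put
$$V(z)=\lambda\sum_i|z_i-z_1|-|z_1|,\qquad U(z)=\inf_M\mathbb EV(z+M).$$
Then $U(0)=0$ and $U\le V$, and $U$ is Lipschitz and positively homogeneous. It is also convex in each coordinate. To see this, take a first step $\pm t\mathbf e_i$, wait until index $m$, and continue with a nearly optimal sum for the point reached. This gives midpoint convexity, which suffices by continuity.

For fixed $z$, the function $t\mapsto U(z+t\mathbf e_1)-tU(\mathbf e_1)$ is convex and bounded on $[0,\infty)$. It is therefore nonincreasing, and its limit $U_1(z)$ is at most $U(z)$. The function $U_1$ is again Lipschitz, positively homogeneous and convex in each coordinate. In addition,
$$U_1(z+t\mathbf e_1)=U_1(z)+tU(\mathbf e_1)\qquad(t\in\mathbb R).$$
Repeat the construction with $\mathbf e_2,\dots,\mathbf e_m$. Each step preserves the earlier identities, so we end with a linear function below $V$. This is impossible, because $V=-1$ at both $(1,\dots,1)$ and $-(1,\dots,1)$.

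By the claim and scaling, some $M$ satisfies $\sum_i\mathbb E|M_i-M_1|<\gamma$ and $\mathbb E|M_1|>2/\gamma$. Let $A_i$ and $B$ be product Fejér means, of sufficiently high order, of $M_i$ and of $\frac12(\operatorname{sgn}M_1-\mathbb E\operatorname{sgn}M_1)$. Fejér means preserve types, means and uniform bounds, and they converge in $L^2$. ∎

## Appendix D. Proofs of Main Results

### D.1 Proof of Theorem 3.2

By (F3), $f|_{K_j}$ extends to some $F_j\in\mathcal W^L(K)$ with the same norm. Since $f=\sum_j\chi_jF_j$, the estimate follows from Theorem 3.1(a). For the last statement, compactness gives a finite overlapping decomposition. Its smooth gates belong to $\mathcal W^{L-1}(K)$ by (2) and (F1). ∎

### D.2 Proof of Theorem 3.3

**(ii) implies (i).** Let $f$ be Barron inside each $U_j$, and let $K\subset\Omega$ be compact. The sets
$$O_j=\{v\in S^d:v\cdot(x,1)\ne0\text{ for all }x\in K\setminus U_j\}$$
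are open and symmetric. By (ii), they cover $S^d$. Choose an even smooth partition of unity $(\omega_j)$ with $\operatorname{supp}\omega_j\subset O_j$. Then
$$Z_j=\{x\in K:v\cdot(x,1)=0\text{ for some }v\in\operatorname{supp}\omega_j\}$$
is a compact subset of $U_j$.

Choose compact sets $K_j\subset U_j$ whose interiors cover $K$ and satisfy $Z_j\subset\operatorname{int}K_j$. By (F4), $f(x)=S\mu_j(x,1)$ on $K_j$ for some finite signed measure $\mu_j$. Define the Barron function
$$F(x)=\sum_jS(\omega_j\mu_j)(x,1).$$

Let $x_0\in K$, and choose $i$ with $x_0\in\operatorname{int}K_i$. Near $x_0$,
$$f(x)-F(x)=\sum_jS\big(\omega_j(\mu_i-\mu_j)\big)(x,1).$$
If $x_0\in Z_j$, then $S(\mu_i-\mu_j)$ vanishes near $(x_0,1)$ by homogeneity, so the $j$-th term is smooth near $x_0$ by Lemma A.2. If $x_0\notin Z_j$, then $|v\cdot(x_0,1)|$ is bounded below on $\operatorname{supp}\omega_j$, so that term is affine near $x_0$. Thus $f-F$ is smooth near $K$. By (2), $f$ is Barron on $K$.

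**A counterexample when (ii) fails.** Some hyperplane contains distinct points $p_1,\dots,p_m\in\Omega$ such that every $U_j$ omits at least one of them. Since the $U_j$ cover $\Omega$, we have $m\ge2$.

Apply Appendix C with a sequence $\delta_\nu\downarrow0$, and call the resulting boxes $Q_{\nu,i}$. Take $\delta_1$ so small that $K_*=\bigcup_iQ_{1,i}\subset\Omega$. Choose $R_0$ with $K_*\subset\{|x|\le R_0\}$.

Fix $\nu$ and a tolerance $\alpha_\nu>0$. Take the polynomials of Lemma C.3, and put
$$f_\nu=u[A_1],\qquad g_{\nu,i}=u[A_1-A_i],\qquad\phi_\nu=\varphi_B/C_0.$$
Choose first $\gamma$ small and then $\Lambda$ large. By Lemma C.2 and (11), we can arrange the following.

1. Each $g_{\nu,i}$ is a superposition of neurons with $|\theta|\le1$ and total mass at most $\alpha_\nu$. Also $g_{\nu,1}=0$.
2. All derivatives of $f_\nu-g_{\nu,i}$ of order at most $\nu$ are bounded by $\alpha_\nu$ on $\{|x|\le R_0+\nu\}\setminus Q_{\nu,i}$.
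3. We have $\int\phi_\nu f_\nu\ge1/\alpha_\nu$, while $|\int\phi_\nu F|\le\|F\|_{\mathcal W^1(K_*)}$ for all Barron $F$.

Every point lies outside $Q_{\nu,1}$ or outside $Q_{\nu,2}$. So properties 1 and 2 give
$$\|f_\nu\|_{C^1(\{|x|\le R\})}\le C_R\alpha_\nu\qquad(R\le R_0+\nu),$$
with $C_R$ independent of $\nu$. We may therefore choose $\alpha_\nu\le2^{-\nu}$ inductively so that
$$\frac1{\alpha_\nu}\ge\nu+\sum_{\mu<\nu}\|f_\mu\|_{\mathcal W^1(K_*)},\qquad\Big|\int\phi_\mu f_\nu\Big|\le2^{-\nu}\quad(\mu<\nu).$$

The sum $f=\sum_\nu f_\nu$ belongs to $C^1(\mathbb R^d)$ and satisfies $\int\phi_\nu f\ge\nu-1$. By property 3, it is not Barron on $K_*$.

Now let $K$ be a compact set that omits some $p_i$. For large $\nu$, a fixed neighborhood of $K$ avoids $Q_{\nu,i}$. Properties 1 and 2, together with (2), give $\|f_\nu\|_{\mathcal W^1(K)}\le C_K\alpha_\nu$. The finitely many remaining terms are smooth. Hence $f$ is Barron on $K$, and so it is Barron inside every $U_j$.

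Property 2 with $i=1$ shows that $f$ is smooth away from $p_1$. Finally, multiply $f$ by a cutoff in $C_c^\infty(\Omega)$ equal to one near $p_1$. This changes $f$ by a smooth function, so it preserves all the conclusions. ∎

### D.3 Proof of Theorem 3.4

**Upper bound.** Choose gates $\chi_j\in C_c^\infty(\mathbb R^d)$. For $\ell\in\mathbb B_0(K)$, (4) gives
$$\chi_j\sigma(\ell)=\sum_{n<N}\chi_j\tau_n(\ell)+\chi_j\vartheta_N(\ell).$$
By (1), applied to $\chi_j(x)\tau(z)$, each term of the sum has Barron norm at most $C2^{-n}(1+d+2^n)\le C$. The remainder is uniformly at most $C2^{-N}$.

Extend $f|_{K_j}$ to $K$ by (F3), and represent the extension by (F4). Integrate the identity against the representing measure and sum over $j$. This writes $f$ as a function of Barron norm at most $CNM$ plus an error of at most $C2^{-N}M$. Take $N$ of order $\log(1/\varepsilon)$.

**Lower bound.** Apply Appendix C to the two given points, so that $m=2$. Choose $\delta$ so small that $Q_1,Q_2\subset K$ and each $K_j$ avoids one of the two boxes.

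*Step 1: the function.* Choose trigonometric polynomials $q,\rho$ of one variable with
$$0\le q\le1,\qquad\rho\ge0,\qquad\mathbb E\rho=1,\qquad\pi_0:=\mathbb Eq\le10^{-3},\qquad\pi_1:=\mathbb E(q\rho)\ge1-10^{-3}.$$
For instance, let $q$ be a high power of $(1+\cos t)/2$, and then let $\rho$ be a Fejér kernel of high order. Let $D$ bound both degrees. Define
$$R_j=\prod_{l\le j}\rho(t_l),\qquad A_N=\sum_{j\le N,\ j\text{ odd}}(R_j-R_{j-1}),\qquad A_N'=R_N-1-A_N,$$
with $R_0=1$. Then $A_N$ has type $1$ and $A_N'$ has type $2$. Their nonzero Fourier coefficients are coefficients of $R_N$, so they are bounded by $1$. Lemma C.2(b) gives $\int\psi R_j^\Lambda\le C$, and hence
$$\mathbb E|A_N|+\int\psi|A_N^\Lambda|\le CN.\tag{12}$$

For large $\Lambda$, Lemma C.1(a) and (7) show that $u[A_N]$ converges locally uniformly to a function $f$, and that
$$\|f-u[A_N]\|_{C(K)}\le C\sum_{j>N}(4D+1)^j\Lambda^{-j}\le C\Lambda^{-N/2}.\tag{13}$$

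If $K_j$ avoids $Q_1$, then the $u[A_N]$ are bounded in $\mathcal W^1(K_j)$ by Lemma C.2(a) and (2). If $K_j$ avoids $Q_2$, the same holds for the $u[A_N']$, and we use
$$u[A_N]=u[R_N]-u[1]-u[A_N'].\tag{14}$$
The first two terms on the right have bounded Barron norms. In both cases, (F2) shows that $f$ is Barron on $K_j$.

*Step 2: the test function.* Let $n$ be odd, so that $A_n=\sum_{j=0}^n(-1)^{j+1}R_j$. Given $t\in\mathbb T^n$, draw independent Bernoulli variables $Y_l$ with means $q(t_l)$. If $t$ has density $R_j$, then $Y$ has a product law $P_j$, with means $\pi_1$ for $l\le j$ and $\pi_0$ for $l>j$.

Let $\hat\jmath(Y)$ maximize $P_k(Y)$ over $0\le k\le n$. For $k\ne j$,
$$P_j(\hat\jmath=k)\le\sum_Y\sqrt{P_j(Y)P_k(Y)}=\Big(\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\Big)^{|j-k|}\le9^{-|j-k|}.$$
Hence $P_j(\hat\jmath\ne j)\le1/4$.

Let $\tilde B(t)$ be the conditional expectation of $(-1)^{\hat\jmath+1}$ given $t$. It is affine in each $q(t_l)$, so it has degree at most $D$ in each variable. Moreover, $|\tilde B|\le1$ and $(-1)^{j+1}\mathbb E(R_j\tilde B)\ge1/2$ for $0\le j\le n$.

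Put $B=(\tilde B-\mathbb E\tilde B)/2$. For $j>n$, the difference $R_j-R_{j-1}$ is orthogonal to $B$. Therefore
$$\mathbb E(A_NB)\ge n/4\qquad(N\ge n).$$

*Step 3: the estimate.* Take $N=2(d+2)n$. By (10) and (12),
$$\int\varphi_B\,u[A_N]\ge n/4-CN/\Lambda.$$
We now fix $\Lambda$, independently of $n$, so large that the right side is at least $n/8$. Since $B$ depends only on $t_1,\dots,t_n$, Lemma C.1(b) and (7) give
$$\|\varphi_B\|_\infty\le C(2D+1)^n\Lambda^{(d+1)n}\le C\Lambda^{(d+2)n}.$$
Together with (13), this yields $\int\varphi_Bf\ge n/8-C$.

If $\|F-f\|_{L^1(K)}\le\varepsilon$, then (9) gives
$$C_0\|F\|_{\mathcal W^1(K)}\ge n/8-C-C\varepsilon\Lambda^{(d+2)n}.$$
Choosing the largest odd $n$ with $\Lambda^{(d+2)n}\le1/\varepsilon$ completes the proof. ∎

### D.4 Proof of Corollary 3.5

Let $d=n-1$, and take the function $f$ from Section D.3. By Lemma C.2(a), it is smooth outside $Q_1$. Let $\mu\ge0$ be a weak limit point of the measures $\psi R_N^\Lambda\,d\theta$. By (14), the function $f-\int\sigma(y-a\cdot s-b)\,d\mu$ is smooth outside $Q_2$.

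Let $f_0$ be $f$ times a compactly supported smooth cutoff equal to one near $Q_1$. Then $f-f_0$ is smooth, so $f_0$ is not Barron on $K$. For $X=(x,z)\in\mathbb R^{d+1}$, define
$$h_0(X)=|z|f_0(x/z),\qquad h_\mu(X)=\tfrac12\int|y-a\cdot s-bz|\,d\mu,$$
with $h_0=0$ when $z=0$. Both functions are even and positively homogeneous, and $h_\mu$ is the support function of a zonoid.

On $S^d$, the function $h_0$ is smooth outside the double cone over $Q_1$. Near that cone, $h_0-h_\mu$ is smooth, since $\sigma(t)=(t+|t|)/2$. Using even cutoffs, we obtain open sets $O_1,O_2$ covering $S^d$ and smooth even functions $e_1,e_2$ on $S^d$ such that
$$h_0=h_\mu+e_1\ \text{ on }O_1,\qquad h_0=e_2\ \text{ on }O_2.$$

Every smooth even function on the sphere equals $\int|v\cdot X|\,g(v)\,dv$ for some continuous $g$ [18, Theorem 3.5.4]. So, for large $C$, both $e_i+C|X|$ are support functions of zonoids. Thus $h=h_0+C|X|$ agrees locally with support functions of zonoids.

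It follows that $h$ is convex on every segment that avoids the origin, and hence everywhere by continuity. It is therefore the support function of an origin-symmetric convex body. If this body were a generalized zonoid, then $f_0(x)=h(x,1)-C\sqrt{1+|x|^2}$ would be Barron on $K$, a contradiction. ∎

## Appendix E. Related Work

### E.1 Barron Spaces and Domain Decomposition

The closest results are those of E and Wojtowytsch. They introduced the spaces $\mathcal W^L$, showed that products lie in $\mathcal W^{L+1}$, and gave the non-convex counterexample for $L=1$ [2, 3, 4]. Theorem 3.1 removes the additional layer for $L\ge2$. Theorem 3.3 replaces the counterexample by a criterion valid for every finite open cover. Nakhleh and Nowak [20] extend these spaces to other activations and bound their complexity. Wojtowytsch [5] obtains a logarithmic upper bound for a different problem, the approximation of harmonic functions with Barron boundary data.

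The comparison between local and global norms that motivates this paper comes from [1]. Products of gates and subnetworks are used in practice in finite basis PINNs [21].

### E.2 Harmonic Analysis and Convex Geometry

The link between Barron norms and the Radon transform was developed by Ongie, Willett, Soudry and Srebro [7]. Lemmas A.2 and C.1 are elementary forms of the microlocal correspondence used in limited-data tomography [10]. The dyadic splitting in Appendix B follows the pattern of Bony's paraproducts [16].

Passing from martingales to lacunary frequencies is a method of Bourgain [15]. Latała [14] proved that linear combinations of Riesz-type products have large $L^1$ norm. Kazaniecki and Wojciechowski [13] used alternating combinations to prove Ornstein non-inequalities. Step 2 of Section D.3 gives a special case of Latała's bound with a test function of bounded degree, which is what yields the sharp logarithm.

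Local characterizations of zonoids were ruled out by Weil [17], and equatorial ones in odd dimensions by Nazarov, Ryabogin and Zvavitch [19]. Those results concern positivity of the generating measure. Corollary 3.5 concerns its existence as a finite signed measure.

## References

[1] Z. Hu, A. D. Jagtap, G. E. Karniadakis, K. Kawaguchi. When do extended physics-informed neural networks (XPINNs) improve generalization? *SIAM J. Sci. Comput.* 44, 2022.

[2] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1, 2020.

[3] W. E, S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. arXiv:2006.05982.

[4] W. E, S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484.

[5] S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.

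[6] A. D. Jagtap, G. E. Karniadakis. Extended physics-informed neural networks (XPINNs). *Commun. Comput. Phys.* 28, 2020.

[7] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[8] S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[9] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[10] E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24, 1993.

[11] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.* 11, 1962.

[12] B. Kirchheim, J. Kristensen. On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.* 221, 2016.

[13] K. Kazaniecki, M. Wojciechowski. Ornstein's non-inequalities: Riesz product approach. arXiv:1406.7319.

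[14] R. Latała. $L_1$-norm of combinations of products of independent random variables. *Israel J. Math.* 203, 2014.

[15] J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.* 21, 1983.

[16] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14, 1981.

[17] W. Weil. Blaschkes Problem der lokalen Charakterisierung von Zonoiden. *Arch. Math.* 29, 1977.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[19] F. Nazarov, D. Ryabogin, A. Zvavitch. On the local equatorial characterization of zonoids and intersection bodies. *Adv. Math.* 217, 2008.

[20] J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

[21] B. Moseley, A. Markham, T. Nissen-Meyer. Finite basis physics-informed neural networks (FBPINNs). *Adv. Comput. Math.* 49, 2023.
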